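# Bayesian Donor Set Selection without a True Donor Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian donor set selection attaches an inclusion probability to every control unit in a synthetic control analysis. Its consistency theorem assumes that the treated outcome is a convex combination of some true donors plus independent noise. The factor model that motivates the Synthetic Control Method (SCM) has no such donors. In this paper, we determine what the Gamma–Bernoulli posterior of Lee et al. (2026) selects under that model, with $T$ pre-intervention periods and $J\gg\sqrt T$ donors. A posterior draw contains of order $\sqrt T/\{\log(J^2/T)\}^{1/2}$ donors, whose weights follow their chance noise correlations with the treated unit. Of order $\sqrt T/\{\log(J^2/T)\}^{3/2}$ donors have inclusion probability above one half. We identify both constants. The inclusion odds obey a universal Pareto law: one in nineteen of the donors above one half is also above $0.95$. Yet these donors carry a vanishing share of the weight, and an independent replication selects an asymptotically disjoint set. The counterfactual remains consistent. Its posterior is asymptotically normal and centered at the true mean, so credible intervals cover that mean with probability tending to one.

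## 1 Introduction

Readers of a comparative case study want to know which units were used for the comparison. SCM (Abadie and Gardeazabal, 2003; Abadie et al., 2010) answers with a list of donors and their weights. Bayesian versions add a measure of uncertainty (Martinez and Vives-i-Bastida, 2024), and recent ones treat the list itself as a parameter (Xu and Zhou, 2025; Lee et al., 2026).

Lee et al. (2026) place a Gamma–Bernoulli prior on the faces of the simplex and report the donors whose inclusion probability is at least $1/2$. For a fixed donor pool, they prove that the posterior finds the true donor set when there is one. SCM is usually justified, however, by a factor model in which the treated unit is generated in the same way as the controls. In a large pool, many different sets then reproduce its factor loadings. How many donors does the posterior select in this case, which ones, and what do their inclusion probabilities mean?

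In this paper, we answer these questions with exact leading constants. The pool may be anywhere from slightly larger than $\sqrt T$ to superpolynomial in $T$, and the error variance is unknown. The likelihood turns out to act as a cap on each weight, together with the requirement that the loadings balance. Both the number of donors and the inclusion probabilities then follow from one finite-dimensional variational problem.

The closest results on SCM concern the same factor model. Ferman and Pinto (2021) show that standard SCM is generally biased for fixed $J$. Ferman (2021) shows that, as the pool grows, its weights recover the treated loadings and their Euclidean norm tends to zero. We obtain the exact norm, the support size and the distribution of the posterior weights. Martinez and Vives-i-Bastida (2024) prove a Bernstein–von Mises type result for Gaussian priors when $J^2\log J=o(T)$. We treat $J^2/T\to\infty$, where the Gamma–Bernoulli posterior does not give nominal coverage. Liu and Xu (2026) discuss spurious donor matching caused by idiosyncratic trends. Here it arises from white noise alone.

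Our results also relate to the instability of Bayesian choice among equally good misspecified models (Berk, 1966; Yang and Zhu, 2018; Huggins and Miller, 2023). The limit laws in that literature concern a fixed collection of models, whereas ours concern $2^J-1$ donor sets with $J\to\infty$. The proof compares the posterior with product measures, in the spirit of Mukherjee and Sen (2022). Their theory treats a fixed product prior and controls the log normalizing constant up to $o(J)$, and every quantity studied here lies below that resolution. The mechanism behind the cap is that of the random energy model (Derrida, 1981).

Section 2 reviews the Gamma–Bernoulli model. Section 3 states the results, Section 4 specializes them to Gaussian loadings, and Section 5 concludes. The appendices contain all proofs.

## 2 Review of Bayesian donor set selection

### 2.1 Notation

Unit $0$ is treated after period $T$, and units $1,\dots,J$ form the donor pool. We write $y_{it}$ for the outcome without intervention. A weight vector $w$ is nonnegative and sums to one, and $S=\{j:w_j>0\}$ is its donor set. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set. Throughout, $Z$ is a standard normal variable with distribution function $\Phi$.

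### 2.2 Bayesian SCM by Lee et al. (2026)

We use the pre-intervention specification for which Lee et al. (2026) develop their theory, and we keep their prior on the variance. The working model is
$$
y_{0t}\sim N\Big(\sum_j w_jy_{jt},\ \sigma_\epsilon^2\Big),\quad t\le T,\qquad \sigma_\epsilon^2\sim \mathrm{IG}(a_\epsilon,b_\epsilon).
$$
The weights are $w_j\propto u_j\gamma_j$. The $u_j$ are independent Gamma variables with shape $\alpha>0$ and a common scale, $\gamma_j\sim\mathrm{Ber}(\eta)$, and $\eta\sim \mathrm U(0,1)$. After excluding the empty set, the prior $\pi$ is
$$
\pi(S)=\frac1J\binom{J}{|S|}^{-1},\qquad w_S\mid S\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha).
$$
All hyperparameters are fixed. Let $\Pi$ be the posterior of $(S,w)$, and define
$$
p_j=\Pi(j\in S),\qquad \widehat S_p=\{j:p_j\ge p\}.
$$
The reported donor set is $\widehat S_{1/2}$, the median probability model of Barbieri and Berger (2004).

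## 3 Donor set selection under the factor model

### 3.1 Model

The data are generated by
$$
y_{it}=\delta_t+\lambda_t^\top\mu_i+\epsilon_{it},\qquad i=0,\dots,J, \tag{1}
$$
with nonrandom time effects $\delta_t$, factors $\lambda_t\in\mathbb R^F$ and loadings $\mu_i\in\mathbb R^F$. The errors are independent, with $\epsilon_{0t}\sim N(0,\sigma_0^2)$ and $\epsilon_{jt}\sim N(0,\sigma^2)$ for $j\ge1$. The quantities $F$, $\mu_0$ and $\sigma_0,\sigma>0$ are fixed. The residual $y_{0t}-\sum_jw_jy_{jt}$ has covariance $-\sigma^2w_j$ with $y_{jt}$, so the working model is not correct for any $w$.

Let $\xi_j=\mu_j-\mu_0$, and let $e_i\in\mathbb R^T$ be the pre-intervention errors of unit $i$ divided by their standard deviation. The scores
$$
z_j=e_0^\top e_j/|e_0|
$$
are independent standard normal variables. They measure the chance resemblance of donor $j$ to the treated unit and carry no information about the loadings.

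Put $n=(\sigma/\sigma_0)\sqrt T$. Let $\tau>1$ solve $J\tau e^{-\tau^2/2}=n$, and set $N=n/\tau$. When $J^2/T\to\infty$,
$$
\tau^2\sim\log(J^2/T),\qquad N\sim\frac{\sigma}{\sigma_0}\sqrt{\frac{T}{\log(J^2/T)}}.
$$

The following informal argument explains this scale. When the loadings balance, the log likelihood is close to $\sum_j(x_jz_j-x_j^2/2)$, where $x=nw$. Since $\mathbb E e^{xZ-x^2/2}=1$, the cost of importing a donor's noise is exactly offset by the chance that this noise mimics the treated unit. The offset requires donors with $z_j\approx x_j$, and the pool contains enough of them only up to the level $\tau$. The likelihood therefore imposes the cap $w_j\le\tau/n=1/N$. Below the cap, the prior probability of balance falls as the donor set grows, which keeps $|S|$ of order $N$.

We next define the constants. Let $G$ be the limiting distribution of the donor loadings. For $\mu\sim G$, write $\xi=\mu-\mu_0$ and $M(b)=\mathbb E e^{b^\top\xi}$. Let $\rho$ be the product of the measure $u^{\alpha-1}du/\Gamma(\alpha)$ on $(0,1]$ and the law of $\xi$. For $\theta=(s,a,b)\in\mathbb R\times\mathbb R\times\mathbb R^F$, define
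$$
\phi(u,\xi)=(1,u,u\xi),\qquad d\rho_\theta=e^{\theta^\top\phi}d\rho,\qquad A(\theta)=\int d\rho_\theta .
$$
For $\kappa\ge0$, with $0\log0=0$, define
$$
\chi(\kappa)=\kappa\log\kappa-\kappa+\alpha\kappa\log(\alpha\kappa)-\alpha\kappa,\qquad
I(\kappa)=\sup_\theta\{s\kappa+a-A(\theta)\}-\chi(\kappa). \tag{2}
$$
Call $\mu_0$ *admissible* if it lies in the interior of the convex hull of the support of $G$ and differs from the mean of $G$.

**Proposition 3.1 (Limiting variational problem).** *Let $G$ be sub-Gaussian and $\mu_0$ admissible.*

*(i) For $\kappa>1$, the supremum in (2) is attained at a unique point $\theta(\kappa)$. This point is smooth in $\kappa$ and satisfies $\int\phi\,d\rho_{\theta(\kappa)}=(\kappa,1,0)$. The function $I$ is infinite on $[0,1]$, tends to infinity as $\kappa\downarrow1$ or $\kappa\to\infty$, and has a minimum $I_*\in(0,\infty)$.*

*(ii) For Lebesgue-almost every admissible $\mu_0$, the minimizer $\kappa_*$ is unique.*

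*(iii) At a minimizer, $\theta_*=\theta(\kappa_*)=(s_*,a_*,b_*)$ satisfies $e^{s_*+a_*}M(b_*)/\Gamma(\alpha)=I_*$.*

The proof is in Appendix A. We write $\rho_*=\rho_{\theta_*}$ and $v_*=\int u^2d\rho_*$. Since $\int u\,d\rho_*=1$, we have $0<v_*<1$.

### 3.2 Posterior donor-set limits

**Assumption 3.2.** As $T\to\infty$, the following conditions hold for some constants $c_0,C_0>0$.

- **(A1)** $J^2/T\to\infty$ and $(\log J)^9/T\to0$.
- **(A2)** The empirical distribution of $\mu_1,\dots,\mu_J$ converges weakly to $G$, $J^{-1}\sum_je^{c_0|\xi_j|^2}\le C_0$, and $\mu_0$ is admissible.
- **(A3)** For $\Lambda=(\lambda_1,\dots,\lambda_T)^\top$, the eigenvalues of $\Lambda^\top\Lambda$ lie in $[c_0T,T^{C_0}]$.
- **(A4)** The minimizer $\kappa_*$ is unique.

Condition (A3) allows both stationary and trending factors. By Proposition 3.1, (A4) excludes only a null set of treated loadings. We say that $Y\to y$ *under the posterior* if $\Pi(|Y-y|>\delta)\to0$ in probability for every $\delta>0$.

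**Theorem 3.3 (Size and composition of a posterior draw).** *Suppose Assumption 3.2 holds. Under the posterior,*
$$
|S|/N\to\kappa_*,\qquad N|w|^2\to v_*,
$$
*and, for every bounded Lipschitz function $\psi$,*
$$
\frac1N\sum_{j\in S}\psi(Nw_j,\ \xi_j,\ z_j/\tau)\to\int\psi(u,\xi,u)\,d\rho_*.
$$

The first and third arguments of $\psi$ coincide in the limit. Hence all but a vanishing fraction of the donors in a draw satisfy $w_j=(1+o(1))z_j/n$. Their weights are, asymptotically, $\sigma_0/\sigma$ times the sample correlations of their noise with the treated unit's noise.

The reported set is smaller than a posterior draw by a factor of order $\tau^2$.

**Theorem 3.4 (Pareto law for the inclusion odds).** *Suppose Assumption 3.2 holds, and fix $p\in(0,1)$. The following limits hold in probability.*

*(i) The number of donors with inclusion probability at least $p$ satisfies*
$$
\frac{|\widehat S_p|}{N/\tau^2}\to I_*\,\frac{1-p}{p}.
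$$

*(ii) The empirical distribution of $\{\mu_j:j\in\widehat S_p\}$ converges weakly to the distribution proportional to $e^{b_*^\top\mu}G(d\mu)$.*

*(iii) Their total posterior mean weight satisfies $\sum_{j\in\widehat S_p}\int w_j\,d\Pi\to0$.*

*(iv) If $\widehat S_p'$ is computed from a second panel with the same factors and loadings but independent errors, then $|\widehat S_p\cap\widehat S_p'|/|\widehat S_p|\to0$.*

In particular,
$$
|\widehat S_p|/|\widehat S_{1/2}|\to(1-p)/p,
$$
whatever the hyperparameters, factors and loadings. One reported donor in $19$ has inclusion probability at least $0.95$, and one in $99$ has at least $0.99$. By (i) and (iv), almost none of these donors would even reach $1/2$ in a replication.

### 3.3 Posterior predictive estimation

For a period $t>T$, the counterfactual draw is $\widehat y_t(w)=\sum_jw_jy_{jt}$ with $w\sim\Pi$. Its target is the mean $y_t^\circ=\delta_t+\lambda_t^\top\mu_0$.

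**Theorem 3.5 (Counterfactual posterior).** *Suppose Assumption 3.2 holds and $\lambda_t^\top(\Lambda^\top\Lambda)^{-1}\lambda_t=O(1/T)$. Then, in probability,*
$$
\sup_{x\in\mathbb R}\left|\Pi\left(\frac{\widehat y_t(w)-y_t^\circ}{\sigma\sqrt{v_*/N}}\le x\right)-\Phi(x)\right|\to0 .
$$

The posterior thus contracts at the exact rate $\{\log(J^2/T)/T\}^{1/4}$. Its limit is centered at the truth, whereas a Bernstein–von Mises limit is centered at an estimator that fluctuates on the posterior scale. Consequently, an equal-tailed credible interval of any fixed level covers $y_t^\circ$ with probability tending to one. Since its length vanishes, it covers the realized outcome $y_{0t}$ with probability tending to zero.

Theorems 3.3–3.5 are proved in Appendix B.

## 4 Example with Gaussian loadings

The latent factor design of Lee et al. (2026) uses stationary AR(1) factors and independent $N(0,I_F)$ donor loadings. Suppose the treated unit is drawn in the same way as the donors. Then (A2)–(A4) hold almost surely.

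Under $\rho_*$, the loading $\mu$ given $u$ has distribution $N(ub_*,I_F)$. The balance condition $\int u\xi\,d\rho_*=0$ becomes $v_*b_*=\mu_0$. By Theorem 3.4(ii), the loadings of the reported donors have the limiting distribution
$$
N(\mu_0/v_*,\ I_F).
$$
These donors are as dispersed as the whole pool, and their center lies beyond the treated unit. Balance is restored by the much larger group of donors that never reach the reporting threshold.

## 5 Conclusion

In this paper, we described the Gamma–Bernoulli posterior when the treated unit and a large donor pool follow a common factor model. It estimates the counterfactual mean consistently, with conservative intervals. Its high inclusion probabilities are not reproducible, and the donors that receive them carry almost none of the weight. In this setting, predictions should average over the full posterior, and a high inclusion probability should not be read as evidence that a donor is especially comparable.

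Some of the limits are approached only as $\tau\to\infty$, so we make no claim about their accuracy in small panels. The proofs use independent Gaussian errors. Like the theory of Lee et al. (2026), they omit the Gaussian process and post-intervention terms. These extensions, and the range $J=O(\sqrt T)$, are not covered here.

## Appendix A. Proof of Proposition 3.1

**(i)** Fix $\kappa>1$. Suppose $\theta\ne0$ and $\theta^\top\phi\le0$ almost everywhere under $\rho$. Letting $u\to0$ and $u\to1$ gives $s\le0$ and $s+a+\sup b^\top\xi\le0$, with the supremum over the support of $\xi$. This supremum is positive unless $b=0$. Hence
$$
s\kappa+a=s(\kappa-1)+(s+a)<0 .
$$
In every other direction $A$ grows exponentially. The convex function $A(\theta)-s\kappa-a$ therefore tends to infinity along every ray. Its Hessian $\int\phi\phi^\top d\rho_\theta$ is positive definite. It has a unique minimizer, which satisfies the stated equation and is smooth in $(\kappa,\mu_0)$ by the implicit function theorem.

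Along $\theta=(\log t-t,\,t,\,0)$ with $t\to\infty$, $A(\theta)$ stays bounded and $s\kappa+a=\kappa\log t+(1-\kappa)t$. Thus $I=\infty$ on $[0,1]$, and $I(\kappa)\to\infty$ as $\kappa\downarrow1$, uniformly in $\mu_0$.

Next take $a=-\alpha\kappa$ in (2) and optimize over $s$. If $u$ is Gamma with shape $\alpha$ and rate $\alpha\kappa$, this gives
$$
I(\kappa)\ge-\kappa\log\mathbb E[1\{u\le1\}M(ub)] .
$$
The choice $b=0$ shows that $I>0$. Let $\bar\xi=\mathbb E\xi\neq0$. For all $u\ge0$, we have $1\{u\le1\}M(ub)\le1+ub^\top\bar\xi+C_bu^2$. Hence
$$
I(\kappa)\ge-b^\top\bar\xi-C_b(1+1/\alpha)/\kappa .
$$
Since $b$ is arbitrary, $I(\kappa)\to\infty$ as $\kappa\to\infty$, locally uniformly in $\mu_0$. The minimum is therefore attained and positive.

**(ii)** By these bounds, $I_*(\mu_0)$ is locally the minimum of a smooth function over a fixed compact set of values of $\kappa$. It is locally Lipschitz, and so differentiable almost everywhere. The gradient of $I(\kappa)$ in $\mu_0$ is $b\int u\,d\rho_{\theta(\kappa)}=b$. At a point where $I_*$ is differentiable, all minimizers therefore share the same $b=\nabla I_*(\mu_0)$. This $b$ is nonzero, since otherwise $\int u\xi\,d\rho_\theta=\bar\xi\ne0$.

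The function $M_b(u)=M(ub)$ is strictly convex, and $b^\top\int u\xi\,d\rho_\theta=0$ reads
$$
\int_0^1u^\alpha e^{au}M_b'(u)\,du=0 .
$$
Thus $M_b'$ changes sign once, at some $u_0\in(0,1)$. Multiplied by $e^{-au_0}$, the left side is strictly increasing in $a$. Hence $b$ determines $a$, and $(a,b)$ determines $\kappa=\int d\rho_\theta/\int u\,d\rho_\theta$.

**(iii)** The equation $I'(\kappa_*)=0$ gives $s_*=\log\kappa_*+\alpha\log(\alpha\kappa_*)$. Substituting this and $A(\theta_*)=\kappa_*$ into (2) gives $I_*=a_*+\alpha\kappa_*$. Integrating the derivative of $u^\alpha e^{s_*+a_*u}M(ub_*)/\Gamma(\alpha)$ over $(0,1)$ gives
$$
\frac{e^{s_*+a_*}M(b_*)}{\Gamma(\alpha)}=\int(\alpha+a_*u+u\,b_*^\top\xi)\,d\rho_*=\alpha\kappa_*+a_* .\qquad\square
$$

## Appendix B. Proofs of Theorems 3.3–3.5

We first reduce the likelihood to a sum over donors. We then study measures under which donors enter independently, and show that these measures dominate the posterior up to a small exponential factor.

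Put $L=\log J$, $R=L\sqrt N$ and $N_1=N/\tau^2$. By (A1), for large $T$,
$$
N/J=e^{-\tau^2/2}\to0,\qquad \tau^2\le2L,\qquad \log T=O(L),\qquad R=o(N_1).
$$
The last relation follows from $R/N_1\le CL^{9/4}T^{-1/4}$. Positive constants $c,C$ do not depend on $T$ and may change between lines. "With high probability" means with probability tending to one.

### B.1 Reduction of the likelihood

Let $\mathcal E=(e_1,\dots,e_J)$, and define
$$
x=nw,\quad r=\sum_jw_j\xi_j,\quad m=\Lambda r/\sigma_0,\quad g=\mathcal Ex/\sqrt T,\quad H=\sum_j(x_jz_j-x_j^2/2).
$$
The residual vector is $\sigma_0(e_0-g-m)$. Integrating out $\sigma_\epsilon^2$ gives $d\Pi=e^\ell d\pi/\mathcal Z$, where $\mathcal Z=\int e^\ell d\pi$ and
$$
\ell=-\Big(\frac T2+a_\epsilon\Big)\log\Big(1-\frac{2\mathcal H}{|e_0|^2+2b_\epsilon/\sigma_0^2}\Big),\qquad
\mathcal H=e_0^\top(g+m)-\frac{|g+m|^2}2 .
$$
Let $\mathcal G=\{w:\ell(w)\ge-n\}$.

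**Lemma 1 (Separable approximation).** *With high probability, $\max_j|z_j|\le C\sqrt L$ and the following hold for all $w$.*

*(a) On $\mathcal G$, we have $|x|^2\le Cn\sqrt L$, $N|r|\le CR$ and $\ell\le H-|m|^2/2+CR$.*

*(b) For fixed $C_1$, if $|x|^2\le C_1n\sqrt L$ and $|m|\le1$, then $\ell\ge H-CR$.*

*Proof.* We use the matrix deviation inequality of Liaw et al. (2017). For a standard Gaussian $T\times J$ matrix $\mathcal E$ and a bounded set $\mathcal W\subset\mathbb R^J$, with probability at least $1-2e^{-t^2}$,
$$
\sup_{w\in\mathcal W}\big||\mathcal Ew|-\sqrt T|w|\big|\le C\Big(\mathbb E\sup_{w\in\mathcal W}|\mathbf Z^\top w|+t\sup_{w\in\mathcal W}|w|\Big),\qquad \mathbf Z\sim N(0,I_J).
$$
On the simplex, with $t=\sqrt L$, it gives $\big||g|-|x|\big|\le C\sqrt L$.

Let $P$ project onto the column space of $\Lambda$. By Gaussian tail bounds, with high probability each of $\big||e_0|-\sqrt T\big|$, $\max_j|z_j|$ and $\max_i|Pe_i|$ is at most $C\sqrt L$. Then $e_0^\top g=\sum_jx_jz_j+O(L)$ and $|(e_0-g)^\top m|\le C\sqrt L|m|$. Therefore
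$$
\big|\mathcal H-H+|m|^2/2\big|\le C\big(L+\sqrt L|x|+\sqrt L|m|\big). \tag{3}
$$
In particular, $\mathcal H\le Cn\sqrt L-(|x|^2+|m|^2)/4$.

The function $\ell$ is increasing in $\mathcal H$. A Taylor expansion gives $\ell=\mathcal H+O(L)$ whenever $|\mathcal H|=O(n\sqrt L)$. Thus $\mathcal H\ge-2n$ on $\mathcal G$, and so $|x|^2+|m|^2\le Cn\sqrt L$ there. Under this bound, which also holds in (b), the right side of (3) is $O(\sqrt nL^{3/4})=O(R)$. This proves both inequalities for $\ell$. Finally, (A3) gives $N|r|\le CN|m|/\sqrt T\le CR$. $\square$

### B.2 Independent donor inclusion

Let $\mathcal C$ be the class of continuous functions $\psi(u,\xi,\zeta)$, $u\ge0$, with $|\psi|\le C(1+u^2+u|\xi|)$. In integrals against $\rho$ or $\rho_\theta$, we set $\zeta=u$. Put $h_j(u)=\tau uz_j-\tau^2u^2/2$ and
$$
f_j[\psi]=\frac NJ\int_0^\infty e^{\psi(u,\xi_j,z_j/\tau)+h_j(u)}\frac{u^{\alpha-1}}{\Gamma(\alpha)}du,\qquad
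A_T[\psi]=\frac1N\sum_j\log(1+f_j[\psi]).
$$
Write $A_T(\theta)=A_T[\theta^\top\phi]$. For a set $S$ and $u\in(0,\infty)^S$, let
$$
U=\sum_{j\in S}u_j,\qquad w=u/U,\qquad X=\sum_{j\in S}\phi(u_j,\xi_j),\qquad \nu_S(du)=\prod_{j\in S}\frac{u_j^{\alpha-1}du_j}{\Gamma(\alpha)} .
$$
Given the data, define the probability measure
$$
Q_\theta(S,du)=\exp\Big\{\theta^\top X-NA_T(\theta)+\sum_{j\in S}h_j(u_j)\Big\}(N/J)^{|S|}\,\nu_S(du). \tag{4}
$$
Under $Q_\theta$ the donors are independent, and donor $j$ is included with odds $f_j[\theta^\top\phi]$.

**Lemma 2 (Limits for independent donors).** *Let $\psi\in\mathcal C$ and let $\Theta$ be compact.*

*(a) $A_T[\psi]\to\int e^\psi d\rho$ and $\sup_\Theta|A_T-A|\to0$ in probability.*

*(b) For each $\delta>0$ there is $c>0$ such that, with high probability,*
$$
\sup_{\theta\in\Theta}Q_\theta\Big(\Big|\frac1N\sum_{j\in S}\psi(u_j,\xi_j,z_j/\tau)-\int\psi\,d\rho_\theta\Big|>\delta\Big)\le e^{-cN}.
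$$

*(c) $\sup_\Theta\operatorname{tr}\operatorname{Var}_{Q_\theta}(X)=O_P(N)$ and $\sum_j\sup_\Theta Q_\theta(j\in S)^2=O_P(N/\tau)$.*

*(d) Suppose $\psi$ does not depend on $\zeta$. For $y>0$ and bounded continuous $\omega$,*
$$
\frac1{N_1}\sum_j\omega(\xi_j)1\{f_j[\psi]>y\}\to\frac{\mathbb E[\omega(\xi)e^{\psi(1,\xi)}]}{y\,\Gamma(\alpha)}
$$
*in probability, and $\sum_j\mathbb P(f_j[\psi]>y)^2=o(N_1)$.*

*Proof.* Let $K_j=e^{c_0|\xi_j|^2/4}$. Then $e^{\psi(u,\xi_j,\zeta)}\le CK_je^{Cu^2}$ and $J^{-1}\sum_jK_j^4\le C_0$. Note that
$$
(N/J)e^{h_j(u)}=e^{(z_j^2-\tau^2)/2}e^{-(\tau u-z_j)^2/2},
$$
and that $h_j(u)$ is increasing in $z_j$. Writing $f_j=f_j[\psi]$ and $\tilde z_j=\max(z_j,\tau/2)$, we obtain
$$
f_j\le\frac{CK_j}\tau\exp\Big\{\frac{\tilde z_j^2-\tau^2}2+\frac{C\tilde z_j^2}{\tau^2}\Big\}. \tag{5}
$$
Indeed, the range $u\le1/4$ contributes $O(e^{-\tau^2/32})$ to $\int u^{\alpha-1}e^{Cu^2-(\tau u-\tilde z_j)^2/2}du$. On the remaining range $u^{\alpha-1}\le Ce^{u^2}$, which leaves a Gaussian integral. We also use the tail estimate
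$$
\mathbb E[(1+Z^2-\tau^2)1\{Z>\tau\}]\le CN/(J\tau). \tag{6}
$$

(a) If $z_j>\tau$, then (5) gives $\log(1+f_j)\le C(1+|\xi_j|^2+z_j^2-\tau^2)$. By (6), these donors contribute $O_P(1/\tau)$ to $A_T[\psi]$.

Let $f_j^\circ=f_j1\{z_j\le\tau\}$. A Gaussian change of mean gives
$$
\frac JN\,\mathbb Ef_j^\circ=\int_0^\infty\mathbb E\big[e^{\psi(u,\xi_j,u+Z/\tau)}1\{Z\le\tau(1-u)\}\big]\frac{u^{\alpha-1}}{\Gamma(\alpha)}du .
$$
This is at most $CK_j$. By dominated convergence, it approaches $\int_0^1e^{\psi(u,\xi_j,u)}u^{\alpha-1}du/\Gamma(\alpha)$ uniformly for bounded $\xi_j$. Hence $N^{-1}\sum_j\mathbb Ef_j^\circ\to\int e^\psi d\rho$ by (A2). Since (5) gives $f_j^\circ\le CK_j/\tau$,
$$
\sum_j\mathbb E(f_j^\circ)^2\le CN/\tau. \tag{7}
$$
The first claim follows from Chebyshev's inequality and $|\log(1+f)-f|\le f^2$. The second follows because pointwise convergence in probability of convex functions is uniform on compact sets (Pollard, 1991).

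(b) The log moment generating function of the sum, at $t$, is $N\{A_T[\theta^\top\phi+t\psi]-A_T(\theta)\}$. Both terms in braces are convex in $(\theta,t)$. By (a), their difference converges uniformly on compact sets to $\int(e^{t\psi}-1)d\rho_\theta=t\int\psi\,d\rho_\theta+O(t^2)$. Apply Chernoff's bound with a small fixed $t$ of each sign.

(c) By independence, the trace is at most $\sum_j\mathbb E_{Q_\theta}[|\phi(u_j,\xi_j)|^21\{j\in S\}]$. The terms with $z_j\le\tau$ sum to at most $\sum_jf_j^\circ[C|\phi|]=O_P(N)$.

For the other terms, note that given $j\in S$, the density of $u_j$ is proportional to $u^{\alpha-1}e^{\beta u-\tau^2u^2/2}$, where $\beta=\tau z_j+a+b^\top\xi_j$. Integration by parts gives $\tau^2\mathbb Eu_j^2=\alpha+\beta\,\mathbb Eu_j$. Hence
$$
\mathbb Eu_j^2\le2\alpha/\tau^2+\beta^2/\tau^4\le C(1+|\xi_j|^2+z_j^2/\tau^2).
$$
By (6) and (A2), the terms with $z_j>\tau$ sum to $O_P(N/\tau)$.

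The second sum in (c) is at most $|\{j:z_j>\tau\}|+\sum_jf_j^\circ[C|\phi|]^2$. This is $O_P(N/\tau)$ by (6) and (7).

(d) Here $f_j$ is increasing in $z_j$. Fix $t>0$ and put $z=\{\tau^2+2\log(\tau t)\}^{1/2}$. At $z_j=z$, Laplace's method gives $f_j=t\sqrt{2\pi}\,e^{\psi(1,\xi_j)}/\Gamma(\alpha)+o(1)$. Also $\mathbb P(Z>z)\sim N_1/(Jt\sqrt{2\pi})$. Therefore, uniformly for bounded $\xi_j$,
$$
\mathbb P(f_j>y)\sim\frac{N_1}J\,\frac{e^{\psi(1,\xi_j)}}{y\,\Gamma(\alpha)} .
$$

We claim that $\mathbb P(f_j>y)\le CK_j^2N_1/J$ for all $j$. There are three ranges of $z_j$.

- The event $z_j>2\tau$ has probability at most $N_1/J$.
- If $\tau/2\le z_j\le2\tau$ and $f_j>y$, then (5) forces $e^{-z_j^2/2}\le CK_jN/(J\tau)$. By Mills' inequality, this has probability at most $CK_jN_1/J$.
- If $z_j<\tau/2$, then $f_j>y$ is possible only when $K_j\ge c\tau e^{3\tau^2/8}$. For such $j$ the claimed bound exceeds one.

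The claim and (A2) give convergence of the expectation, and Chebyshev's inequality gives convergence in probability. They also give $\sum_j\mathbb P(f_j>y)^2\le CN_1^2/J=o(N_1)$. $\square$

### B.3 Comparison with the posterior

For an event $B$ concerning $(S,w)$, define
$$
W_k(B)=\int_{B\cap\mathcal G\cap\{|S|=k\}}e^Hd\pi,
$$
and write $W_k$ when $B$ is the whole space. Put
$$
c_k=\Big(\frac JN\Big)^k\binom Jk^{-1}\frac{\Gamma(k\alpha)}{N^{k\alpha}},\qquad \Psi_k(\theta)=c_k\,e^{NA_T(\theta)-sk-aN}.
$$
The change of variables $u=Uw$ gives, for $|S|=k$,
$$
\pi(S,dw)\,\frac{dU}U=\frac{c_k}J\Big(\frac NJ\Big)^k\Big(\frac NU\Big)^{k\alpha}\nu_S(du). \tag{8}
$$

**Lemma 3 (Marginal likelihood bounds).** *The following hold with high probability.*

*(a) For fixed $\bar\kappa$ and compact $\Theta$, we have $W_k(B)\le e^{CR}\Psi_k(\theta)Q_\theta(B)$ for all $B$, all $k\le\bar\kappa N$ and all $\theta\in\Theta$.*

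*(b) Uniformly for $k/N$ in a compact subset of $(1,\infty)$, there is $\theta_k=\theta(k/N)+o_P(1)$ with $\mathcal Z\ge e^{-O_P(R)}\Psi_k(\theta_k)$.*

*(c) For every fixed $C_*$, there is a fixed $\bar\kappa$ with $\sum_{k>\bar\kappa N}W_k\le e^{-C_*N}$.*

*Proof.* (a) Let $w\in\mathcal G$ and $U\in[N,N+1]$. Then $\tau u_j=x_jU/N$. By Lemma 1, $\sum_{j\in S}h_j(u_j)=H+O(L)$ and $\theta^\top X=sk+aN+O(R)$. Integrate $e^H$ against (8) over this range of $U$, and use (4).

(b) By Lemma 2(a) and the strict convexity of $A$, the convex function $A_T(\theta)-sk/N-a$ has a minimizer $\theta_k=\theta(k/N)+o_P(1)$, uniformly in $k$. Under $Q_{\theta_k}$, the mean of $X$ is exactly $(k,N,0)$.

Let $\tilde\xi_j=\xi_j/(1+|\xi_j|)$ and $\Omega=\sum_{j\in S}u_j\xi_j\tilde\xi_j^\top$, a symmetric matrix. The limit of $\Omega/N$ in Lemma 2(b) is positive definite by admissibility. By Lemma 2(b,c), there is an event $\mathcal A$ with $Q_{\theta_k}(\mathcal A)\ge1/2$ on which
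$$
|X-(k,N,0)|=O_P(\sqrt N),\qquad\sum_{j\in S}u_j^2\le CN,\qquad cNI_F\preceq\Omega\preceq CNI_F .
$$

These configurations do not yet balance the loadings closely enough, so we adjust them. For $t\in\mathbb R^F$ with $|t|\le1/2$, set $u_j^t=u_j(1+t^\top\tilde\xi_j)$. Then
$$
\sum_{j\in S}u_j^t\xi_j=\Omega(t-t_0),\qquad t_0=-\Omega^{-1}\sum_{j\in S}u_j\xi_j,
$$
and $|t_0|=O_P(N^{-1/2})$ on $\mathcal A$. By (A3), there is a constant $C_2\ge1$ such that the weights obtained by normalizing $u^t$ satisfy $|m|\le1$ whenever $|t-t_0|\le T^{-C_2}$. These weights have $x_j=\tau u_j\{1+O_P(N^{-1/2})\}$, uniformly in $j$. Lemma 1(b) shows that they satisfy
$$
\ell\ge\sum_{j\in S}h_j(u_j)-O_P(R). \tag{9}
$$

Let $D(S,u)$ be $e^{\ell(u/U)}1\{N/2\le U\le2N\}$ times the coefficient of $\nu_S$ in (8). For every fixed $t$, the change of variables $u\mapsto u^t$ gives
$$
\mathcal Z\log4=\sum_S\int D(S,u^t)\prod_{j\in S}(1+t^\top\tilde\xi_j)^\alpha\,\nu_S(du).
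$$
Average over $|t|\le1/2$, and keep only $(S,u)\in\mathcal A$ and $|t-t_0|\le T^{-C_2}$. The restriction on $t$ costs a factor $e^{-O(L)}$.

On the retained set, let $U^t=\sum_{j\in S}u_j^t$. The product over $j$, the factor $(N/U^t)^{\alpha|S|}$ and the ratio $c_{|S|}/c_k$ are all $e^{O_P(\sqrt N)}$. For the last of these, $c_{i+1}/c_i$ is bounded away from zero and infinity when $i/N$ is. Also $\theta_k^\top X=\theta_k^\top(k,N,0)+O_P(\sqrt N)$. Now (4) and (9) give $\mathcal Z\ge e^{-O_P(R)}\Psi_k(\theta_k)Q_{\theta_k}(\mathcal A)$.

(c) Let $d(z)=\tfrac12(z^2-\tau^2)1\{z>\tau\}$. By (6), $\Delta=\sum_jd(z_j)=O_P(N/\tau)$. The function
$$
\beta(x)=\mathbb Ee^{xZ-x^2/2-d(Z)}=\mathbb Ee^{-d(x+Z)}
$$
is nonincreasing and at most one. Splitting at $x+Z=(x+\tau)/2$ gives $\beta(x)\le2e^{-(x-\tau)^2/8}$ for $x\ge\tau$.

For $\kappa=k/N>\bar\kappa$, generate $w=u/U$ from independent Gamma variables with shape $\alpha$ and rate $\alpha\kappa$. The event $U\le N$ is independent of $w$ and has probability at least $1/3$ for large $T$. On this event, $x_j\ge\tau u_j$. If also $w\in\mathcal G$, then $|\sum_{j\in S}u_j\xi_j|\le CR$. Thus, for fixed $b$,
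$$
W_k\le\frac3Je^{CR+\Delta}Y_k,\qquad
Y_k=\mathbb E_{S,u}\Big[1\{U\le N\}\prod_{j\in S}e^{x_jz_j-x_j^2/2-d(z_j)+u_jb^\top\xi_j}\Big],
$$
where $S$ is a uniform subset of size $k$.

Take the expectation over the $z_j$. Maclaurin's inequality bounds the average of $\prod_{j\in S}y_j$ over such subsets by $(J^{-1}\sum_jy_j)^k$, for $y_j\ge0$. Hence
$$
\mathbb EY_k\le\Big\{\mathbb E_u\Big[\beta(\tau u)\,\frac1J\sum_je^{ub^\top\xi_j}\Big]\Big\}^k .
$$
For large $T$, the expression in square brackets is at most $1+ub^\top\bar\xi_J+C_bu^2$, where $\bar\xi_J=J^{-1}\sum_j\xi_j$. For $u\le2$, this is Taylor's theorem. For $u>2$, use $\beta(\tau u)\le2e^{-\tau^2u^2/32}$ and $J^{-1}\sum_je^{ub^\top\xi_j}\le Ce^{C|b|^2u^2}$. Therefore
$$
\mathbb EY_k\le\exp\big[N\{b^\top\bar\xi_J+C_b(1+1/\alpha)/\bar\kappa\}\big].
$$
Since $\bar\xi_J\to\bar\xi\ne0$, we can choose $b$ and then $\bar\kappa$ so that the term in braces is below $-C_*-2$. Markov's inequality applied to $J^{-1}\sum_kY_k$ completes the proof. $\square$

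**Lemma 4 (Domination of the posterior).** *Fix $\varepsilon>0$. There is $c>0$ such that, with high probability, $\Pi=\Pi_0+\Pi_1$ for nonnegative measures satisfying*
$$
\int d\Pi_0\le e^{-cN},\qquad \Pi_1\le e^{O_P(R)}\,\overline Q .
$$
*Here $\overline Q$ is a mixture of the laws of $(S,w)$ under $Q_\theta$ with $|\theta-\theta_*|\le\varepsilon$. Moreover, $\Pi(|m|^2>N)\to0$ in probability.*

*Proof.* Write $\kappa=k/N$. Stirling's formula, $N/J\to0$ and Lemma 2(a) give, uniformly for bounded $\kappa$ and $\theta$,
$$
N^{-1}\log\Psi_k(\theta)=\chi(\kappa)+A(\theta)-s\kappa-a+o_P(1).
$$
By Lemma 3(b), $\mathcal Z\ge e^{-N(I_*+o_P(1))}$. Hence $\Pi(\mathcal G^c)\le e^{-n}/\mathcal Z\le e^{-N}$ with high probability. Lemma 1(a) and Lemma 3(c), with $C_*=I_*+2$, give the same bound for $\mathcal G\cap\{|S|>\bar\kappa N\}$.

Choose $\delta<\kappa_*-1$ so that $|\theta(\kappa)-\theta_*|<\varepsilon/2$ when $|\kappa-\kappa_*|\le\delta$. On the compact set $\{\kappa\in[0,\bar\kappa]:|\kappa-\kappa_*|\ge\delta\}$, lower semicontinuity and (A4) give $I>I_*+3c$ for some $c\in(0,1/2)$. Each point of this set has a neighborhood on which a single $\theta$ satisfies
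$$
s\kappa+a-A(\theta)-\chi(\kappa)>I_*+3c .
$$
Finitely many such neighborhoods cover the set. By Lemmas 1(a) and 3(a), the corresponding part of $\mathcal G$ has posterior mass at most $e^{-2cN}$.

Let $\Pi_1$ be the restriction of $\Pi$ to $\mathcal G\cap\{\big||S|/N-\kappa_*\big|\le\delta\}$. For each $k$ in this range, Lemmas 1(a) and 3(a,b) give
$$
\int_{B\cap\{|S|=k\}}e^{|m|^2/2}d\Pi_1\le e^{CR}W_k(B)/\mathcal Z\le e^{O_P(R)}Q_{\theta_k}(B).
$$
Summing over at most $J=e^L$ values of $k$ proves the domination. Markov's inequality gives the last assertion. $\square$

Since $R=o(N_1)$, Lemma 4 has the following consequence, which also applies to events that depend on the data.

> **(T)** If, with high probability, $Q_\theta(B)\le e^{-cN_1}$ for all $|\theta-\theta_*|\le\varepsilon$, then $\Pi(B)\to0$ in probability.

### B.4 Proofs of the theorems

*Proof of Theorem 3.3.* Apply Lemma 2(b) to $\psi$, $u$ and $u^2$. For small $\varepsilon$, their integrals against $\rho_\theta$ are uniformly close to $\int\psi\,d\rho_*$, $1$ and $v_*$. To pass from $u$ to $w$, use
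$$
\sum_{j\in S}|Nw_j-u_j|=|N-U|,\qquad N|w|^2=\Big(\frac NU\Big)^2\frac1N\sum_{j\in S}u_j^2 .
$$
The assertions follow from (T). The limit of $|S|/N$ is the case $\psi=1$. $\square$

*Proof of Theorem 3.4.* Fix $\varepsilon>0$. Define
$$
f_j^\pm=f_j[\theta_*^\top\phi\pm\varepsilon|\phi|],\qquad q_j^\pm=f_j^\pm/(1+f_j^\pm).
$$
Then $q_j^-\le Q_\theta(j\in S)\le q_j^+$ whenever $|\theta-\theta_*|\le\varepsilon$.

Let $\mathcal D=\{j:p_j>q_j^++\varepsilon\}$, and consider data for which $|\mathcal D|\ge\delta N_1$, with $\delta>0$ fixed. Hoeffding's inequality gives
$$
Q_\theta\Big(|S\cap\mathcal D|>\sum_{j\in\mathcal D}q_j^++\frac{\varepsilon|\mathcal D|}2\Big)\le e^{-\varepsilon^2\delta N_1/2}.
$$
By (T),
$$
\sum_{j\in\mathcal D}p_j\le\sum_{j\in\mathcal D}q_j^++\{\varepsilon/2+o_P(1)\}|\mathcal D|,
$$
which contradicts the definition of $\mathcal D$. Hence $|\mathcal D|=o_P(N_1)$. The same argument applies to $\{j:p_j<q_j^--\varepsilon\}$. Up to $o_P(N_1)$ donors, therefore,
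$$
\{j:q_j^->p+\varepsilon\}\subset\widehat S_p\subset\{j:q_j^+>p-2\varepsilon\}. \tag{10}
$$

Apply Lemma 2(d) to both sides and let $\varepsilon\downarrow0$. For bounded continuous $\omega\ge0$, Proposition 3.1(iii) yields
$$
\frac1{N_1}\sum_{j\in\widehat S_p}\omega(\xi_j)\to I_*\,\frac{1-p}p\,\frac{\mathbb E[\omega(\xi)e^{b_*^\top\xi}]}{M(b_*)} .
$$
This proves (i) and (ii).

For (iii), we have $\sum_{j\in\widehat S_p}w_j\le\min\{1,|\widehat S_p|^{1/2}|w|\}$. By (i) and Theorem 3.3, this is $O(1/\tau)$ outside a set of vanishing posterior mass.

For (iv), fix $\varepsilon<p/2$. The right-hand sets in (10) for the two panels are independent. By Lemma 2(d), their intersection has expected size $o(N_1)$. $\square$

*Proof of Theorem 3.5.* Let $(S,w)$ and $(\tilde S,\tilde w)$ be independent posterior draws. Under $Q_\theta\otimes Q_{\tilde\theta}$, Lemma 2(c) gives, uniformly over compact sets,
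$$
\mathbb E\,e^{|S\cap\tilde S|}\le\exp\Big\{(e-1)\sum_jQ_\theta(j\in S)\,Q_{\tilde\theta}(j\in\tilde S)\Big\}=e^{O_P(N/\tau)} .
$$
Markov's inequality and Lemma 4, applied to both draws, show that $|S\cap\tilde S|/N\to0$ under $\Pi\otimes\Pi$. Since $\rho_*$ is supported on $u\le1$, Theorem 3.3 gives
$$
N\sum_{j\in S\cap\tilde S}w_j^2\le\frac{|S\cap\tilde S|}N+N|w|^2-\frac1N\sum_{j\in S}\min\{(Nw_j)^2,1\}\to0 .
$$
By the Cauchy–Schwarz inequality, $Nw^\top\tilde w\to0$.

Now $\widehat y_t(w)-y_t^\circ=\lambda_t^\top r+\sum_jw_j\epsilon_{jt}$. When $|m|^2\le N$, the condition on $\lambda_t$ gives $N(\lambda_t^\top r)^2\le CN^2/T\to0$. By Lemma 4, the first term is negligible.

We finish with the two-draw argument of Diaconis and Freedman (1984). The errors $\epsilon_{jt}$ are independent of $(w,\tilde w)$. Given the two draws, the pair $\sqrt N\big(\sum_jw_j\epsilon_{jt},\sum_j\tilde w_j\epsilon_{jt}\big)$ is centered Gaussian, with covariance converging in probability to $\sigma^2v_*I_2$. For each $x$, the posterior probability in the theorem therefore has mean tending to $\Phi(x)$ and second moment tending to $\Phi(x)^2$. It converges in probability to $\Phi(x)$. Monotonicity and the continuity of $\Phi$ make the convergence uniform in $x$. $\square$
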